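\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\prog}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\AS}{\mathcal{AS}}
\newcommand{\DMS}{\ensuremath{\mathtt{DMS}}}
\newcommand{\EDB}{\mathit{EDB}}
\newcommand{\Ground}{\mathit{Ground}}
\newcommand{\Atoms}{\mathit{Atoms}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\Mag}{\mathit{Mag}}
\newcommand{\magic}{\mathtt{magic}}
\newcommand{\naf}{\mathtt{not}\ }

\begin{document}
\pagestyle{plain}

\title{A Short Correctness Proof of Dynamic Magic Sets for Super-Consistent Answer Set Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Dynamic Magic Sets (\DMS) rewrite an answer set program so that only the rules needed for a given query are applied. Alviano and Faber showed that the rewriting preserves brave and cautious answers for function-free disjunctive programs that are super-consistent, that is, have an answer set whatever facts are added. Their proof goes through unfounded sets and a fixpoint construction of answer sets for the rewritten program.

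We give a short proof of this theorem, directly from the definitions, that needs neither. The idea is to take the reducts of both programs with respect to the same interpretation. An answer set of the rewritten program can then be obtained just by choosing a minimal model, and one agreement lemma serves for both soundness and completeness. The proof covers every information passing strategy and every set of input facts. The two programs are instantiated over the same constants, a convention that matters only for unsafe rules.
\end{abstract}

\section{Introduction}\label{sec:intro}

In Answer Set Programming (ASP), a program with disjunction and negation describes a family of answer sets \cite{GL91}. A query asks what holds in some of them (brave reasoning) or in all of them (cautious reasoning), and often depends on a small part of the program only. Magic Sets \cite{BMSU86,BR91} isolate this part by means of auxiliary atoms that record which subqueries have been asked. In the Dynamic Magic Sets (\DMS) of Alviano, Faber, Greco and Leone \cite{AFGL12}, these atoms may depend on nondeterministic choices, so that the relevant part changes from one answer set to another.

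\DMS\ was first proved correct for stratified negation \cite{AFGL12}. Alviano and Faber \cite{AF10,AF11} extended the result to super-consistent programs. The proof in \cite{AF10} builds the \emph{magic variant} of an answer set as the limit of a sequence of interpretations. It then combines a theorem on unfounded sets with three arguments imported from the report version of \cite{AFGL12}: that certain \emph{killed} atoms form an unfounded set, that the magic variant is an answer set of the rewriting, and that answer sets of the rewriting extend to the original program. Short proofs are known for the magic transformation of definite programs \cite{MP02,Dra10}, where there is neither negation nor disjunction.

We prove the full theorem of \cite{AF10} with a few lines for each of four lemmas, importing no result. Programs are function-free, and a program and its rewriting are instantiated over the same constants (see Remark~\ref{rem:universe}). The simplifications are the following.

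\begin{itemize}
\item
No answer set is constructed. Given an answer set $M$ of the original program, we take the reduct of the \emph{rewritten} program with respect to $M$, and choose any minimal model of it whose non-magic atoms lie in $M$. This removes the magic variant, together with the proofs that it is a model and that it is minimal.

\item
One lemma serves both directions. It shows that such a model agrees with $M$ on every rule it activates, so it does not matter with respect to which of the two the reduct is taken. The theory of unfounded sets is not needed.
\end{itemize}

We retain two ideas from \cite{AFGL12,AF10}: the set of killed atoms, and the addition of an answer set of the rewriting to the original program as facts. Our use of the killed atoms is close to Drabent's declarative argument for definite programs \cite[Appendix~B]{Dra10}.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:magic} describes the rewriting and gives the proof. Section~\ref{sec:conclusion} compares it with the earlier arguments.

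\section{Preliminaries}\label{sec:prelim}

\subsection{ASP Syntax and Semantics}

Atoms have the form $p(\bar t)$, where $\bar t$ is a tuple of variables and constants. A \emph{rule} $r$ is an expression
\[
a_1 \vee \dots \vee a_n \leftarrow b_1,\dots,b_j,\ \naf c_1,\dots,\naf c_k
\qquad (n\ge 1,\ j,k\ge 0).
\]
The sets of the atoms $a_i$, $b_i$ and $c_i$ are its \emph{head} $H(r)$, \emph{positive body} $B^+(r)$ and \emph{negative body} $B^-(r)$, and their union is $\Atoms(r)$. A \emph{fact} is a ground (variable-free) rule with one head atom and no body; we identify it with that atom. A \emph{program} $\prog$ is a finite set of rules. A predicate is \emph{IDB} if it occurs in the head of a rule of $\prog$ that is not a fact, and \emph{EDB} otherwise. We write $\EDB(\prog)$ for the facts of $\prog$ with an EDB predicate. All head atoms of the other rules are IDB.

The \emph{universe} of a program is the set of its constants, or one fixed constant if it has none, and $\Ground(\prog)$ is the finite set of instances of its rules over the universe. For a ground program $\Pi$ and a set $M$ of ground atoms, the \emph{reduct} is
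\[
\Pi^M=\{\,H(\rho)\leftarrow B^+(\rho) \mid \rho\in\Pi,\ B^-(\rho)\cap M=\emptyset\,\}.
\]
We say that the rules $\rho$ with $B^-(\rho)\cap M=\emptyset$ \emph{survive} in $\Pi^M$. A set $J$ is a \emph{model} of $\Pi^M$, written $J\models\Pi^M$, if $H(\rho)$ meets $J$ for every surviving $\rho$ with $B^+(\rho)\subseteq J$. The set $M$ is an \emph{answer set} of $\Pi$, written $M\in\AS(\Pi)$, if it is a subset-minimal model of $\Pi^M$. The answer sets of $\prog$ are those of $\Ground(\prog)$.

A \emph{query} $\Q$ is an atom; as in \cite{AF10}, its constants are assumed to occur in $\prog$. A ground instance of $\Q$ is a \emph{brave answer} if it lies in some answer set, and a \emph{cautious answer} if it lies in all of them. We write $\prog\equiv^b_\Q\prog'$ (resp.\ $\prog\equiv^c_\Q\prog'$) if $\prog\cup\F$ and $\prog'\cup\F$ have the same brave (resp.\ cautious) answers for every finite set $\F$ of EDB facts.

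\subsection{Super-Consistent ASP Programs}

\begin{definition}[\cite{AF10}]
A program $\prog$ is \emph{super-consistent} if $\prog\cup\F$ has an answer set for every finite set $\F$ of facts, over EDB or IDB predicates.
\end{definition}

Such programs are also called super-coherent \cite{AF11,AFW14}. They include the stratified and, more generally, the odd-cycle-free programs \cite{AF10}.

\section{Magic-Set Techniques}\label{sec:magic}

We first restate the rewriting of \cite{AFGL12,AF10}, and then prove that it preserves answers.

\subsection{Dynamic Magic Sets}\label{sec:dms}

An \emph{adornment} $\alpha$ of a predicate $p$ marks each argument position as bound or free. The atom $\magic(p^\alpha(\bar t))$ has a new predicate $\mathit{magic\_p}^\alpha$, and its arguments are the terms of $\bar t$ at the bound positions. Atoms with these new predicates are \emph{magic}, and all others are \emph{ordinary}. The words EDB and IDB always refer to the input program $\prog$.

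For $\Q=g(\bar t)$, let $\gamma$ mark as bound exactly the positions holding constants. The fact $\magic(g^\gamma(\bar t))$ is the \emph{seed}, and the adorned predicate $g^\gamma$ is \emph{reached}. The rewriting performs one \emph{step} $(r,h,\alpha)$ for each reached $p^\alpha$, each rule $r\in\prog$ and each atom $h=p(\bar s)\in H(r)$. A step has three phases.

\medskip\noindent
\textbf{(1) Adornment.}
The atom $h$ receives the adornment $\alpha$. A fixed \emph{sideways information passing strategy} (SIPS) supplies a strict partial order $\prec$ on $\Atoms(r)$ and an adornment for every other IDB atom of $r$. The resulting adorned predicates are reached as well. Within the step, we write $m(a)$ for the magic atom of $a$ under its adornment, and put
\[
\Pre(a)=\{\,b\in B^+(r)\mid b\prec a\,\}.
\]

\noindent
\textbf{(2) Generation.}
Each IDB atom $a\in\Atoms(r)\setminus\{h\}$ yields the \emph{magic rule}\footnote{Only positive body atoms are copied into magic rules, and they carry no adornment, as in the worked examples of \cite{AF10}.}
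\[
m(a)\leftarrow m(h),\ \Pre(a).
\]

\noindent
\textbf{(3) Modification.}
The \emph{modified rule} $r'$ is $r$ with the atoms $m(a)$, for $a\in H(r)$, added to its positive body.

\medskip
The program $\DMS(\Q,\prog)$ consists of $\EDB(\prog)$, the seed, and the rules produced by all steps. We count the seed among the magic rules. The definition of a SIPS in \cite{AF10} puts further conditions on the order and the adornments, but the proof will not use them.

\begin{example}\label{ex:run}
Take the query $q$ and the program
\[
q\leftarrow a,b. \qquad a\vee c. \qquad b\leftarrow\naf d. \qquad d\leftarrow\naf b.
\]
Let $a\prec b$ in the first rule, and write $m_x$ for the magic atom of $x$. The rewriting is
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
m_q. & & \\
q\leftarrow m_q,a,b. & m_a\leftarrow m_q. & m_b\leftarrow m_q,a.\\
a\vee c\leftarrow m_a,m_c. & m_c\leftarrow m_a. & m_a\leftarrow m_c.\\
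b\leftarrow m_b,\naf d. & m_d\leftarrow m_b. & \\
d\leftarrow m_d,\naf b. & m_b\leftarrow m_d. &
\end{array}
\]
The choice between $b$ and $d$ is now made only when $a$ has been chosen.
\hfill$\Box$
\end{example}

\begin{remark}\label{rem:universe}
We instantiate both $\prog\cup\F$ and $\DMS(\Q,\prog)\cup\F$ over the universe of $\prog\cup\F$. This makes no difference in the usual setting \cite{AFGL12}, where rules are \emph{safe} (each variable occurs in the positive body) and bindings come from the bound arguments of $h$ or from $\Pre(a)$. There the rewriting is safe too, and extra constants do not change the answer sets of a safe program. For unsafe rules the convention is needed. With the query $q(X)$, the rewriting of $\{\,q(X)\leftarrow\naf e(X);\ e(1);\ s(2)\leftarrow e(2)\,\}$ does not mention the constant $2$, and over its own universe it would lose the answer $q(2)$.
\end{remark}

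\subsection{Query Equivalence Results}\label{sec:proof}

Fix a program $\prog$, a query $\Q$, a SIPS, and any finite set $\F$ of facts. Put
\[
\Pi=\Ground(\prog\cup\F),\qquad \Delta=\Ground(\DMS(\Q,\prog)\cup\F).
\]
Let $\Mag$ be the finite set of ground magic atoms, and write $N^\circ=N\setminus\Mag$ for the ordinary part of a set $N$.

The program $\Delta$ has three kinds of rules: the \emph{shared facts} $\EDB(\prog)\cup\F$, which also belong to $\Pi$; instances of magic rules; and instances $r'\vartheta$ of modified rules. We call $r'\vartheta$ a \emph{guarded copy} of $r\vartheta\in\Pi$; the two differ only by magic atoms in the positive body. Thus only ordinary atoms are negated in $\Delta$. Moreover, making all magic atoms true satisfies the magic rules and all guards, so for all $J$ and $M$,
\begin{equation}\label{eq:up}
J\models\Pi^M \quad\Longrightarrow\quad J\cup\Mag\models\Delta^M .
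\end{equation}

\begin{definition}[Active rules, killed atoms]
Let $N$ be a set of ground atoms. A rule $\rho\in\Delta$ is \emph{active} in $N$ if $B^+(\rho)\subseteq N$. Following \cite{AFGL12,AF10}, an ordinary ground atom $p(\bar c)\notin N$ is \emph{killed} by $N$ if $p$ is EDB, or if $\magic(p^\alpha(\bar c))\in N$ for some reached $p^\alpha$.
\end{definition}

Only the first lemma looks inside the magic rules.

\begin{lemma}\label{lem:local}
Let $N$ be a model of some reduct of $\Delta$, and let $K$ be the set of atoms killed by $N$.
\begin{enumerate}
\item[(a)] The set $N\cup K$ contains the ground instances of $\Q$ and the ordinary atoms of all rules active in $N$.
\item[(b)] A rule of $\Pi$ with a head atom in $K$ and no positive body atom in $K$ has a guarded copy that is active in $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Shared facts and magic rules survive in every reduct, so $N$ satisfies them. Hence, for a step $(r,h,\alpha)$, an instance $r\vartheta$ with $m(h)\vartheta\in N$, and $a\in\Atoms(r)$,
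\begin{equation}\label{eq:pass}
\Pre(a)\vartheta\subseteq N \quad\Longrightarrow\quad a\vartheta\in N\cup K .
\end{equation}
Indeed, either $a$ is EDB, or $a=h$, or the magic rule for $a$ gives $m(a)\vartheta\in N$.

(a) The instances of $\Q$ are in $N\cup K$ because the seed is in $N$. If $r'\vartheta$ is active, then \eqref{eq:pass} applies to every atom of $r$. The atoms of shared facts and of active magic rules are in $N$.

(b) The rule is not a shared fact, since those lie in $N$. So it is an instance $r\vartheta$ of a rule $r\in\prog$ with IDB head atoms, and $h\vartheta\in K$ for some $h\in H(r)$. By the definition of $K$, there is a step $(r,h,\alpha)$ with $m(h)\vartheta\in N$. If some $b\in B^+(r)$ had $b\vartheta\notin N$, then a $\prec$-minimal such $b$ would have $b\vartheta\in K$ by \eqref{eq:pass}, contrary to the assumption. So $B^+(r)\vartheta\subseteq N$. The magic rules of the step now give $m(a)\vartheta\in N$ for the other head atoms $a$, and $r'\vartheta$ is active.
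\hfill$\Box$
\end{proof}

Two sets \emph{agree} on an atom if it belongs to both or to neither. They agree on $\Q$ if they agree on all its ground instances. We shall apply the next lemma with $G=\emptyset$ for completeness, and with $G=N^\circ$ for soundness.

\begin{lemma}[Agreement]\label{lem:agree}
Let $M\in\AS(\Pi\cup G)$ and $N\models\Delta^M$, where $G\subseteq N^\circ\subseteq M$. Then:
\begin{enumerate}
\item[(a)] $M$ and $N$ agree on $\Q$ and on the ordinary atoms of all rules active in $N$;
\item[(b)] $N\in\AS(\Delta)$ if and only if $N$ is a minimal model of $\Delta^M$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $K$ be the set of atoms killed by $N$, so that $G\subseteq N^\circ\subseteq M\setminus K$. We claim that $M\setminus K\models\Pi^M$. Let $\rho$ survive in $\Pi^M$, with $B^+(\rho)\subseteq M\setminus K$. If $H(\rho)$ avoids $K$, then it meets $M\setminus K$, because $M\models\Pi^M$. Otherwise $\rho$ has an active guarded copy by Lemma~\ref{lem:local}(b). This copy survives in $\Delta^M$, so $H(\rho)$ meets $N^\circ\subseteq M\setminus K$.

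Thus $M\setminus K\models(\Pi\cup G)^M$, and the minimality of $M$ gives $M\cap K=\emptyset$. Since $N^\circ\subseteq M$, the sets $M$ and $N$ agree on all ordinary atoms of $N\cup K$. Now apply Lemma~\ref{lem:local}(a).

(b) By (a), a rule active in $N$ survives in $\Delta^M$ exactly when it survives in $\Delta^N$. No subset of $N$ contains the positive body of any other rule. So the two reducts have the same models among the subsets of $N$.
\hfill$\Box$
\end{proof}

Completeness follows at once, for every program $\prog$.

\begin{lemma}[Completeness]\label{lem:complete}
Each $M\in\AS(\Pi)$ agrees on $\Q$ with some $N\in\AS(\Delta)$.
\end{lemma}

\begin{proof}
By \eqref{eq:up}, the finite set $M\cup\Mag$ is a model of $\Delta^M$, so it contains a minimal model $N$ of $\Delta^M$. Apply Lemma~\ref{lem:agree} with $G=\emptyset$.
\hfill$\Box$
\end{proof}

\begin{example}
In Example~\ref{ex:run}, the answer set $M=\{b,c\}$ leads to $N=\{m_q,m_a,m_c,c\}$, which kills $q$ and $a$. The two sets disagree on $b$, and the rule $d\leftarrow m_d,\naf b$ survives in $\Delta^N$ but not in $\Delta^M$. This is harmless, as the rule is not active in $N$.
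\hfill$\Box$
\end{example}

Super-consistency is used only in the first sentence of the next proof.

\begin{lemma}[Soundness]\label{lem:sound}
If $\prog$ is super-consistent, then each $N\in\AS(\Delta)$ agrees on $\Q$ with some $M\in\AS(\Pi)$.
\end{lemma}

\begin{proof}
By super-consistency, applied to the facts $\F\cup N^\circ$, there is $M\in\AS(\Pi\cup N^\circ)$. Since $N^\circ\subseteq M$ and only ordinary atoms are negated, $\Delta^M\subseteq\Delta^N$, and so $N\models\Delta^M$. By Lemma~\ref{lem:agree} with $G=N^\circ$, the set $N$ agrees with $M$ on $\Q$ and is a minimal model of $\Delta^M$.

It remains to show that the model $M$ of $\Pi^M$ is minimal. Let $J\subseteq M$ be a model of $\Pi^M$. We claim that $N'=N\cap(J\cup\Mag)$ is a model of $\Delta^M$. A surviving rule whose positive body lies in $N'$ is active in $N$, and by \eqref{eq:up} it has a head atom $a\in J\cup\Mag$. If $a$ is magic, it is the only head atom, so $a\in N$. If $a$ is ordinary, then $a\in J\subseteq M$, so $a\in N$ by Lemma~\ref{lem:agree}(a). In both cases $a\in N'$, as claimed.

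The minimality of $N$ gives $N'=N$, that is, $N^\circ\subseteq J$. Hence $J\models(\Pi\cup N^\circ)^M$, and therefore $J=M$.
\hfill$\Box$
\end{proof}

We obtain the main theorem of Alviano and Faber \cite[Theorem~2]{AF10}.

\begin{theorem}\label{thm:main}
Let $\prog$ be a super-consistent program and $\Q$ a query, and fix any SIPS. For every finite set $\F$ of facts, the programs $\prog\cup\F$ and $\DMS(\Q,\prog)\cup\F$, instantiated over the universe of $\prog\cup\F$, have the same brave answers and the same cautious answers to $\Q$. In particular, $\DMS(\Q,\prog)\equiv^b_\Q\prog$ and $\DMS(\Q,\prog)\equiv^c_\Q\prog$.
\end{theorem}

\begin{proof}
Let $S$ be the set of ground instances of $\Q$. By Lemmas~\ref{lem:complete} and~\ref{lem:sound},
\[
\{\,M\cap S\mid M\in\AS(\Pi)\,\}=\{\,N\cap S\mid N\in\AS(\Delta)\,\}.
\]
The brave answers are the union of this family, and the cautious answers are its intersection.
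\hfill$\Box$
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The correctness of \DMS\ for super-consistent programs comes down to checking that two sets, $M\setminus K$ and $N\cap(J\cup\Mag)$, are models of reducts taken with respect to the same $M$. The proof also allows input facts over IDB predicates, at no extra cost.

The main saving over \cite{AF10} is in completeness. An answer set $N$ of the rewriting must be a minimal model of $\Delta^N$, a program that itself depends on $N$. The earlier proof meets this requirement by building a candidate in stages and then verifying it. The same plan is followed in \cite{AFL10}, in a setting where the magic atoms do not depend on the answer set. Lemma~\ref{lem:agree}(b) replaces $\Delta^N$ by $\Delta^M$, which is known in advance, so that $N$ is a minimal model simply by choice.

The deletion of $K$ in Lemma~\ref{lem:agree} has clear predecessors. For definite programs, Drabent \cite[Appendix~B]{Dra10} shows that the atoms which are either derived or never asked for form a model of the original program; this set corresponds to the complement of $K$. Mascellani and Pedreschi \cite{MP02} argue with intersections of Herbrand interpretations. In \cite{AFGL12,AF10} the corresponding step is phrased through the unfounded sets of \cite{LRS97}. Arguing directly also avoids a difficulty in that phrasing. Theorem~1 of \cite{AF10} asserts that a set unfounded with respect to a total interpretation $I$ is disjoint from every answer set containing $I$. As stated there, this needs a further hypothesis: for the program $\{a;\ b\leftarrow a\}$, the set $\{b\}$ is unfounded with respect to $I=\emptyset$, although $b$ is in the answer set. The proof above shows that the main theorem is not affected.

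\end{document}
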